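# Capacity of Multilayer Networks with Binary Weights Trained in a Limited Number of Epochs

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine, up to constant factors, how many random labels can be stored in $r$ epochs in a two-layer threshold network with $W$ binary weights. The inputs are standard Gaussian vectors in $R^N$, presented in the same order in every epoch. The number of hidden units lies between $2(\log N)^6$ and $N^{1-\varepsilon}$. The learning rule is arbitrary, and its memory lies between a constant times $W\log N$ and $N^{2-\varepsilon}$ bits. The capacity is then $\Theta(W/\ell_r)$, where $\ell_r$ is the $r$-fold iterated logarithm of $N$, truncated below at a constant. Thus one epoch stores order $W/\log N$ labels, two epochs store order $W/\log\log N$, and $\log^*N\pm O(1)$ epochs are necessary and sufficient for order $W$. The lower bound comes from an explicit Hebbian rule. The upper bound also holds for $b$-bit first-layer weights followed by any number of nonlinear layers, provided that these layers hold only an $N^{-\varepsilon}$ fraction as many bits as there are first-layer weights.**

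***Index Terms*— Binary weights, capacity, epochs, memory-bounded learning, multilayer neural networks.**

## I. Introduction

The information capacity of a network counts the random labels that some setting of its weights can implement. Cover [4] and Baum [1] bounded it for two-layer networks with analog weights. For binary weights, Ji and Psaltis [9] obtained $\Omega(W/\ln W)\le C\le O(W)$. Their lower bound, proved for inputs with bounded coordinates, uses a clipped Hebbian rule that sees each sample once. Their upper bound ignores how the weights are found. They suggested that the logarithmic gap might be due to their construction.

Similar logarithmic losses occur for one step of gradient descent [6] and for a single-pass rule in recurrent networks [13], where a multipass rule does better. These results concern particular rules. They leave open whether a better rule could avoid the loss, or whether the samples must be seen repeatedly.

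Limits valid for all memory-bounded learners are known for parities [12], [14], for regression [16], and for one-pass linear separation on specially constructed data [5]. Incremental retrieval structures are known to need order $\log\log M$ bits per key for $M$ keys with one-bit values; see [11]. None of these results determines the capacity of a multilayer network.

In this paper we show that, for Gaussian inputs in a fixed order and in the ranges of width and memory given in the abstract, the capacity in $r$ epochs is

$$C_r=\Theta(W/\ell_r).\tag{1}$$

Both orders in [9] are therefore exact in this setting: the lower one for one epoch, and the upper one for about $\log^*N$ epochs. The upper bound places no limit on computation. It covers, for example, cyclic gradient descent on high-precision weights followed by quantization, as long as the optimizer's state fits in the memory.

The lower bound corrects a shrinking set of poorly classified samples in successive epochs. Kim and Roche [10] introduced staged correction of this kind for a single binary neuron.

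The upper bound is the main part of the paper. A general nonlinear network has no margin that one could follow through training. We instead remove epochs one at a time, replacing the upper layers by a smoothed version at each removal. This is a form of round elimination, which yields iterated logarithms for other problems in communication complexity [15].

Table I lists the notation, and Section II defines the capacity. Sections III and IV give the lower and upper bounds. The longer proofs are in the Appendixes.

**TABLE I. List of Notations**

| Notation | Explanation |
|---|---|
| $N,\ K,\ W$ | numbers of inputs, first-layer units, and weights |
| $M,\ r,\ S$ | numbers of samples, epochs, and memory bits |
| $\log,\ \ln$ | logarithms to base $2$ and base $e$ |
| $\mathrm{tow}_r(t)$ | $\mathrm{tow}_0(t)=t$, $\ \mathrm{tow}_{r}(t)=2^{\mathrm{tow}_{r-1}(t)}$ |
| $\ell_r$ | $\ell_0=N$, $\ \ell_r=\max(4,\log \ell_{r-1})$ |
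| $\log^*N$ | number of logarithms needed to bring $N$ to at most $1$ |
| $P_U$ | orthogonal projection onto a subspace $U$ |
| $\Phi$ | standard normal distribution function |
| $c,\ c_1,\ c_2,\dots$ | positive absolute constants |

## II. Definition of the Capacity

The samples $x_1,\dots,x_M$ are independent standard Gaussian vectors in $R^N$. Their labels $y_i$ are independent fair signs, independent of the samples. Throughout, $\varepsilon\in(0,1)$ is fixed and $N$ is sufficiently large in terms of $\varepsilon$.

As in [9], an $N-2L-1$ network has $K=2L$ threshold hidden units and one threshold output unit. Its $W=2L(N+1)$ weights are $\pm1$. The hidden thresholds are integers of magnitude $O(N)$, and the output threshold is zero.

*Definition 1. The Learner:* An $(r,S)$-learner reads the labeled samples $r$ times, always in the same order, and keeps an $S$-bit state between samples. Each new state is an arbitrary Borel function of the old state, the current labeled sample, the time, and a random seed. The seed is independent of the data and is not counted in $S$. The final state and the seed determine a network. The *training error* is the fraction of samples that this network misclassifies.

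*Definition 2. The Capacity $C_r$:* The capacity $C_r=C_r(N,L,S)$ is the largest $M$ for which some $(r,S)$-learner produces an $N-2L-1$ network with zero training error with probability at least $1/2$.

## III. Evaluation of the Lower Bound

In this section $(\log N)^6\le L\le N^{1-\varepsilon}$. Fix $t\ge4$ with $\mathrm{tow}_r(t)\le N$, and put $t_j=\mathrm{tow}_{j-1}(t)$. Then $t_{j+1}\ge t_j^2$ and $t_r\le\log N$.

### A. Construction of the Network

Write $x_i=(x_i',u_i)$ with $u_i\in R^d$, where $c_0N\le d\le2c_0N$ for a small constant $c_0$. Choose $d$ so that $N_0=N-d$ is a multiple of the least power of two that is at least $L\lceil\log N\rceil$. Repeating each row of a Hadamard matrix gives $L\lceil\log N\rceil$ orthogonal vectors in $\{\pm1\}^{N_0}$. Take $L$ of them, $g_1,\dots,g_L$. The *gates*

$$G_{ik}=g_k\cdot x_i'/\sqrt{N_0}$$

are independent standard normal variables, independent of the $u_i$.

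The $k$th pair of hidden units has input weights $(g_k,v_k)$ and $(g_k,-v_k)$, zero thresholds, and output weights $+1$ and $-1$. On sample $i$ it contributes $2y_i\chi_{ik}$ to the output unit, where

$$\chi_{ik}=y_i\,\mathrm{sgn}(v_k\cdot u_i)\,\mathbf 1\{|G_{ik}|<|v_k\cdot u_i|/\sqrt{N_0}\}.$$

Epoch $j$ trains $L_j$ new pairs, with $L_1=\lfloor L/2\rfloor$ and $L_j=\lfloor L/(64t_j^2)\rfloor$ for $j\ge2$. These numbers sum to at most $L$. Each unused pair consists of two identical units, which cancel.

Let $Y_i^j$ be the sum of $\chi_{ik}$ over the pairs trained in the first $j$ epochs. The *active sets* are

$$A_1=\{1,\dots,M\},\qquad A_{j+1}=\{i:Y_i^j<\sqrt L/t_j\}.$$

Membership in $A_j$ can be computed when the sample arrives in epoch $j$.

Let $\psi(x)=1$ if $|x|\le\Phi^{-1}(3/4)$, and $\psi(x)=-1$ otherwise. A pair trained in epoch $j$ receives the weights

$$v_k=\mathrm{sgn}\Big(\sigma_j\xi_k+\sum_{i\in A_j}\psi(G_{ik})\,|\zeta_{ik}|\,y_iu_i\Big).\tag{2}$$

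The sign is taken coordinatewise. The $\xi_k\in R^d$ and $\zeta_{ik}\in R$ are independent standard Gaussians drawn by the learner, and $\sigma_j$ is specified below.

### B. Probability of Error for a Single Sample

Let $\|u_A\|$ be the operator norm of the matrix with rows $u_i$, $i\in A$. We use the conditions

$$|u_i|^2\ge d/2,\qquad \sum_{a=1}^d|u_{ia}|^3\le2d\qquad\text{for all }i.\tag{3}$$

*Lemma 1:* Fix the labels, vectors $u_i$ satisfying (3), and the set $A_j$. Suppose that $\sqrt N\le\sigma_j\le d$ and $\|u_{A_j}\|\le\sigma_j$. For a pair trained by (2), $E\chi_{ik}=0$ if $i\notin A_j$, and $E\chi_{ik}\ge c_1\sqrt N/\sigma_j$ if $i\in A_j$.

The proof is in Appendix I. With $c_2=(c_1/640)^2$, set

$$\sigma_1^2=c_2NL/t_1,\qquad \sigma_j^2=c_2NL/t_j^5\quad(2\le j\le r).$$

Then $\sqrt N\le\sigma_j\le d$, and

$$L_j\,c_1\sqrt N/\sigma_j\ge5\sqrt{t_jL}.\tag{4}$$

Put $m_1=M$ and $m_j=M/t_j^6$ for $j\ge2$. Let $\mathcal E_j$ be the event that $|A_l|\le m_l$ for every $l\le j$.

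*Lemma 2:* Fix the labels and vectors $u_i$ satisfying (3). Suppose that $\|u_A\|\le\sigma_j$ whenever $j\le r$ and $|A|\le m_j$. Then, for every $i$ and every $j\le r$,

$$\Pr(\mathcal E_j,\ i\in A_{j+1})\le2e^{-8t_j}.$$

### C. Probability of Error for All Samples

*Theorem 1:* Let $(\log N)^6\le L\le N^{1-\varepsilon}$, $r\ge1$, $t\ge4$, $\mathrm{tow}_r(t)\le N$, and $M\le cW/t$. There is an $(r,O(W\log N))$-learner for $N-2L-1$ networks whose training error is at most $\mathrm{tow}_r(t)^{-6}$ with probability at least $0.9$. It uses polynomially many arithmetic operations.

If $\mathrm{tow}_r(t)=N$, this error is zero. In that case $O(W\log^2N)$ bits suffice for success probability $1-1/N$.

Lemma 2 and Theorem 1 are proved in Appendix II.

## IV. Evaluation of the Upper Bound

The upper bound holds for a much larger class of networks.

*Definition 3. Admissible Classes:* An admissible class consists of functions $x\mapsto F(wx)$ with the following properties.

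1. The $K\times N$ matrix $w$ has entries in a fixed set of at most $2^b$ integers of magnitude at most $N$, where $b\ge1$.
2. The *decoder* $F:R^K\to\{\pm1\}$ belongs to a fixed family of at most $2^{KN^{1-\varepsilon}}$ Borel functions.
3. For independent standard Gaussians $x,\xi$ and all $\lambda>0$, every member satisfies
$$\Pr\big(F(wx+\lambda\xi)\ne F(wx)\big)\le N^2\lambda.\tag{5}$$

A threshold unit with a nonzero integer weight vector changes its output under this perturbation with probability at most $\lambda$. Hence (5) holds for any Boolean function of $K\le N$ such units, whatever the depth. In particular, the $N-2L-1$ networks with $2L\le N$ are admissible with $b=1$.

*Theorem 2:* There is an absolute constant $\alpha$ with the following property. Consider an admissible class with $K\le N^{1-\varepsilon}$, and let $S\le N^{2-\varepsilon}$ and $r\ge1$. Put $\beta=1+bKN/M$. If $\mathrm{tow}_r(\alpha\beta)\le N^{\varepsilon/20}$, then every $(r,S)$-learner has

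$$\text{training error}>\frac1{\mathrm{tow}_r(\alpha\beta)}$$

with probability greater than $1/2$.

The proof needs two tools, which we state first.

### A. What the Memory Retains

The first tool shows that, after a few directions are revealed, all other low-dimensional projections of the data remain nearly Gaussian. It adapts the density-restoring partition of Göös, Pitassi, and Watson [8] from coordinates to subspaces.

Fix $n$ and $\eta\in(0,1)$, and put $\kappa=\eta n/(2K)$. Let $\Xi$ be a standard Gaussian $n\times N$ matrix. For a Borel set $D\subseteq R^{n\times N}$ and a subspace $U\subseteq R^N$, define

$$d_U(D;X)=\Pr\big(XP_U+\Xi(I-P_U)\in D\big).$$

A subspace is *rational* if it has a basis of rational vectors.

*Definition 4. Dense Triples:* Let $R$ be a rational subspace and $h\ge0$ an integer. The triple $(D,R,h)$ is *dense* if

- $d_R(D;X)\ge e^{\kappa\dim R-h}$ for all $X\in D$, and
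- $d_U(D;X)\le e^{\kappa\dim U-h}$ for all $X$ and all rational $U\supsetneq R$.

Its *fiber law* at $X\in D$ is the law of $XP_R+\Xi(I-P_R)$ conditioned to lie in $D$.

The triple $(R^{n\times N},\{0\},0)$ is dense. Every nonempty dense triple has $\dim R\le h/\kappa$.

*Lemma 3:* Let $(D,R,h)$ be dense.

(a) Every partition of $D$ into at most $2^S$ Borel sets can be refined, up to a null set, into countably many dense triples $(D',R',h')$ with $R'\supseteq R$. For a Gaussian matrix conditioned on $D$, the expected value of $h'$ is at most $h+S+2$.

(b) Let $X'$ have the fiber law at $X$, and denote their rows by $x_i'$ and $x_i$. Let $\varphi_1,\dots,\varphi_n:R^N\to[0,1]$ depend only on the projection onto a common subspace of dimension at most $2K$. Put $\bar\varphi_i=E\varphi_i(P_Rx_i+(I-P_R)\xi')$, with $\xi'$ standard Gaussian. If all $\bar\varphi_i\le a<1$, then

$$E\,a^{-\sum_i\varphi_i(x_i')}\le e^{\eta n}2^n.\tag{6}$$

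For any finite family $\mathcal H$ of such $n$-tuples, each with its own subspace and with no condition on the $\bar\varphi_i$,

$$E\max_{\mathcal H}\Big|\frac1n\sum_i\big(\varphi_i(x_i')-\bar\varphi_i\big)\Big|\le2\sqrt\eta+\frac{\ln(2|\mathcal H|)}{n\sqrt\eta}.\tag{7}$$

The proof is in Appendix III.

### B. Smoothing the Decoder

Let $0\prec\Sigma\preceq Q$ be $K\times K$ matrices, and let $\nu=\mathcal N(0,Q)$. Take independent $u\sim\mathcal N(0,Q-\Sigma)$ and $\zeta,\zeta'\sim\mathcal N(0,I)$. Both $z=u+\Sigma^{1/2}\zeta$ and $z'=u+\Sigma^{1/2}\zeta'$ have law $\nu$. Define

$$\mathcal T_\Sigma\varphi(z)=E[\varphi(z')\mid z].$$

*Lemma 4:* Let $B\subseteq R^K$ be a Borel set.

(a) Let $P$ be the convolution of any probability measure with $\mathcal N(0,\Sigma)$, and let $p=dP/d\nu$. For $0<a\le1/e$,
$$P\big(\mathcal T_\Sigma\mathbf 1_B>a,\ p\le1/a\big)\le3a+a^{-252}P(B).$$

(b) If $Q\succeq\Sigma_0\succeq\dots\succeq\Sigma_k\succ0$, then
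$$\sum_{l=1}^k\|\mathcal T_{\Sigma_l}\mathbf 1_B-\mathcal T_{\Sigma_{l-1}}\mathbf 1_B\|_{L^2(\nu)}^2\le1.$$

(c) The function $\Phi^{-1}(\mathcal T_\Sigma\mathbf 1_B)$, truncated to any bounded interval, is $1$-Lipschitz for the norm $|\Sigma^{-1/2}\cdot|$.

The proof is in Appendix IV. Part (a) takes the place of a margin. It says that a decoder which seldom errs under a smoothed law is robustly correct, except on a set that is rare under $\nu$. Its constants do not depend on $K$.

### C. Removing the Epochs

Suppose, contrary to Theorem 2, that the training error is at most $1/\mathrm{tow}_r(\alpha\beta)$ with probability at least $1/2$. Call this event *success*.

*Parameters:* Let $\alpha_0$ be a large absolute constant and $\alpha=8128\alpha_0$. Put

$$\Gamma=N^{\varepsilon/20},\qquad\eta=\Gamma^{-4},\qquad\lambda=e^{-\Gamma^2},$$
$$e_0=1/8,\qquad a_j=2^{-\lceil\alpha_0\beta/e_{j-1}\rceil},\qquad e_j=a_j^{254}.$$

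The numbers $k_j=1016\alpha_0\beta/e_j$ satisfy $k_0=\alpha\beta$ and $k_j\le(k_{j-1}/8)2^{k_{j-1}/2}\le2^{k_{j-1}}$. Therefore

$$4/e_r\le\mathrm{tow}_r(\alpha\beta)\le\Gamma.\tag{8}$$

Let $T=\prod_{j=1}^ra_j^{-4}$ and $n=\lfloor M/T\rfloor$. Since $a_j\le a_{j-1}^2$ and $M\ge KN/\beta$,

$$T\le a_r^{-8}\le\Gamma,\qquad r\le\Gamma,\qquad\beta\le\log\Gamma,\qquad n\ge KN/\Gamma^2.\tag{9}$$

Divide the first $nT$ samples into consecutive blocks $X_1,\dots,X_T\in R^{n\times N}$, and write $X$ for all of them. By Hoeffding's inequality and averaging, we can fix the seed, the labels, and the leftover samples so that each label occurs at least $0.4n$ times in every block and success has probability at least $0.45$. Let $J$ be the indicator of success. When $J=1$, the error on $X$ is at most $e_r/2$ by (8).

*Revealed information:* Step $\tau=(j-1)T+m$ is the reading of block $m$ in epoch $j$. Each block carries a dense triple, initially the trivial one. At step $\tau$, partition the current set of block $m$ according to the learner's next state. Refine by Lemma 3(a), and record the triple containing $X_m$.

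Let $\mathcal G_\tau$ be generated by the record through step $\tau$ and by all $X_mP_{R_m}$, where $R_m$ is the current subspace of block $m$. These $\sigma$-fields increase. Up to a null set, the event of a given record is the product of the current sets. Hence, given $\mathcal G_\tau$, the blocks are independent and have their fiber laws.

Let $V_\tau=\sum_mR_m$ after step $\tau$. Lemma 3(a) gives $E\dim V_\tau\le Tr(S+2)/\kappa$. By (9),

$$K\Gamma^2E\dim V_\tau\le6\Gamma^{12}N^{-\varepsilon}n\le\eta n.\tag{10}$$

*Covariances:* Let $(w,F)$ be the final network. Define

$$Q=ww^T+\lambda^2I,\qquad\Sigma_\tau=w(I-P_{V_\tau})w^T+\lambda^2I.$$

Put $\lambda'=\lambda^2/(4rT+4)$. Obtain $\hat\Sigma_\tau$ by rounding the entries of $\Sigma_\tau-(\tau+1)\lambda'I$ to the nearest multiples of $\lambda'/K$. The rounding error has operator norm at most $\lambda'/2$, so

$$\Sigma_\tau/2\preceq\hat\Sigma_\tau\preceq\Sigma_\tau,\qquad\hat\Sigma_{\tau+1}\preceq\hat\Sigma_\tau.\tag{11}$$

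Write $\mathcal T_\tau$ for $\mathcal T_{\hat\Sigma_\tau}$. Set

$$\theta=(F,Q,\hat\Sigma_0,\dots,\hat\Sigma_{rT}),\qquad\omega=(w,\theta,J).$$

Their ranges $\Theta$ and $\Omega$ satisfy

$$\ln|\Theta|\le KN^{1-\varepsilon}+O(rTK^2\Gamma^2)\le\eta n,\qquad\ln|\Omega|\le\beta M\le2\beta nT.\tag{12}$$

*Replicas:* Given $X$, independently for $0\le j\le r$ and each $m$, draw $X_m^j$ from the fiber law of block $m$ after its $j$th reading. For each $j$, the collection $X^j=(X_m^j)_m$ has the same conditional law as $X$ given $\mathcal G_{jT}$. It is therefore standard Gaussian.

Let $i$ be an independent uniform index in $\{1,\dots,nT\}$, and let $m$ be its block. With $\xi$ an independent standard Gaussian, put

$$z_j=wx_i^j+\lambda\xi,$$

where $x_i^j$ is the $i$th sample of $X^j$.

*Decoders:* All the blocks form one group of level $r$. Divide each level-$j$ group into $a_j^{-4}$ equal consecutive groups of level $j-1$. The groups of level $0$ are single blocks.

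Start with $F_{r,m}=F$. Given $F_{j,m}$, let $s$ be the number of steps completed when epoch $j$ reaches the level-$(j-1)$ group containing $m$. With $\rho_j=\Phi^{-1}(1-2a_j)$, define

$$g_{j,m}=\Big[\rho_j^{-1}\Phi^{-1}\big(\mathcal T_s\mathbf 1\{F_{j,m}=1\}\big)\Big]_{-1}^{1},\qquad F_{j-1,m}=\mathrm{sgn}\,g_{j,m}.\tag{13}$$

The brackets denote truncation to $[-1,1]$, and $\mathrm{sgn}\,0=-1$. By induction, $F_{j,m}$ depends only on $\theta$ and the level-$j$ group of $m$. Finally, put

$$\delta_j=\Pr\big(J=1,\ F_{j,m}(z_j)\ne y_i\big).$$

*Lemma 5:* There is an absolute constant $c_3$, the same for all sufficiently large $\alpha_0$, such that $\delta_r\le e_r/2+c_3\beta\sqrt\eta$ and

$$\delta_{j-1}\le c_3\Big(\frac{\beta}{\log(1/a_j)}+a_j^{-252}(\delta_j+\sqrt\eta)\Big),\qquad1\le j\le r.\tag{14}$$

The proof is in Appendix V.

*Proof of Theorem 2:* By (8), (9), and Lemma 5, $\delta_r\le e_r$. Suppose that $\delta_j\le e_j$. Since $\sqrt\eta\le e_j$ and $a_j\le e_{j-1}/\alpha_0$, inequality (14) gives

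$$\delta_{j-1}\le c_3(e_{j-1}/\alpha_0+2a_j^2)\le e_{j-1}$$

when $\alpha_0\ge3c_3$. Hence $\delta_0\le1/8$.

However, $X^0$ is independent of $X$. Given $\omega$ and $m$, the prediction $F_{0,m}(z_0)$ is thus independent of $y_i$, and it is wrong with probability at least $0.4$. So $\delta_0\ge0.4\cdot0.45>1/8$, a contradiction. Q.E.D.

### D. The Capacity

*Corollary 1:* If $2L\le N^{1-\varepsilon}$ and $S\le N^{2-\varepsilon}$, then for every $r\ge1$,

$$C_r\le\frac{60\alpha}{\varepsilon}\,\frac W{\ell_r}.$$

If also $L\ge(\log N)^6$ and $S\ge c_4W\log N$, then $C_r\ge c_5W/\ell_r$.

*Proof:* Suppose that $M$ labels are stored with probability at least $1/2$. Counting networks gives $M\le2W$, so $\beta\le3W/M$. Theorem 2 forces $\mathrm{tow}_r(\alpha\beta)>N^{\varepsilon/20}$. By induction on $r$, $\mathrm{tow}_r(kt)\ge\mathrm{tow}_r(t)^k$ for $k\ge1$ and $t\ge2$. Hence $\mathrm{tow}_r(20\alpha\beta/\varepsilon)>N$, and $\ell_r\le20\alpha\beta/\varepsilon$. This is the upper bound.

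For the lower bound, take the largest $r'\le r$ for which the $r'$-fold logarithm $t$ of $N$ is at least $4$. Then $t\le4\ell_r$ and $\mathrm{tow}_{r'}(t)=N$. Apply Theorem 1 with $r'$ epochs. Q.E.D.

## V. Conclusion

For Gaussian inputs in a fixed order, and in the ranges of Corollary 1, a two-layer network with binary weights has capacity $\Theta(W/\ell_r)$ in $r$ epochs. No one-epoch rule in this model avoids the logarithmic loss. Storing a fixed small multiple of $W$ labels takes $\log^*N\pm O(1)$ epochs. Additional layers do not remove the loss as long as the class remains admissible.

The constants in the two bounds do not match. The upper bound also leaves open non-Gaussian inputs, reshuffling between epochs, unquantized weights, and memory of order $N^2$ or more.

## Appendix I. Proof of Lemma 1

Write $A=A_j$ and $\sigma=\sigma_j$. If $i\notin A$, then $v_k$ is symmetric and independent of $G_{ik}$, so $E\chi_{ik}=0$.

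Let $i\in A$. Replace each $u_l$ by $y_lu_l$, and write $u=u_i$ and $\zeta=|\zeta_{ik}|$. The multipliers $\gamma_l=\psi(G_{lk})|\zeta_{lk}|$ are independent standard normals. Define

$$Z=\sigma\xi_k+\sum_{l\in A\setminus\{i\}}\gamma_lu_l,\qquad s(x)=\frac{u\cdot\mathrm{sgn}(Z+xu)}{\sqrt{N_0}}.$$

The vector $Z$ is independent of $(G_{ik},\zeta)$, and $s(-x)$ has the law of $-s(x)$. Therefore

$$E\chi_{ik}=EH(s(\zeta)),\qquad H(s)=2\int_0^s\psi(x)\Phi'(x)\,dx.$$

The function $H$ is odd. Its derivative is at least $1/2$ on $[-1/2,1/2]$ and at least $-1$ almost everywhere. Write $s(\zeta)=s_0+\Delta$, where $s_0=s(0)$ is symmetric and $\Delta\ge0$. Then $EH(s_0)=0$, and the Cauchy–Schwarz inequality gives

$$E\chi_{ik}\ge\tfrac12E\Delta-\tfrac32(E\Delta^2)^{1/2}\Pr(|s_0|+\Delta>1/2)^{1/2}.\tag{15}$$

Put $q=\sqrt{d/N_0}$ and $\Delta_0=d/(\sigma\sqrt{N_0})\le q$. We have

$$\Delta=\frac2{\sqrt{N_0}}\sum_a|u_a|\,\mathbf 1\{Z_a\text{ lies between }0\text{ and }-\zeta u_a\}.$$

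Each $Z_a$ is centered normal with variance in $[\sigma^2,2\sigma^2]$. By (3), $|u_a|\le\sigma$ and $d/2\le|u|^2\le2d$. The $a$th indicator thus has mean at least $c|u_a|/\sigma$, so $E\Delta\ge c\Delta_0$.

Given all the multipliers, the indicators are independent, with means at most $\zeta|u_a|/\sigma$. Since $\sigma\le d$,

$$E\Delta^2\le\frac4{N_0}\Big(\frac{|u|^4}{\sigma^2}+\frac{\sum_a|u_a|^3}{\sigma}\Big)=O(\Delta_0^2).$$

Given the multipliers, $s_0$ has variance at most $2q^2$ and mean

$$N_0^{-1/2}\sum_au_a\Big(2\Phi\Big(\sigma^{-1}\sum_{l\in A\setminus\{i\}}\gamma_lu_{la}\Big)-1\Big).$$

This mean is $\sqrt2q$-Lipschitz in the multipliers, because $\|u_A\|\le\sigma$. The Gaussian Poincaré inequality gives $Es_0^2\le4q^2$.

The probability in (15) is therefore $O(q^2)$, and $E\chi_{ik}\ge(c/2-O(q))\Delta_0$. These constants do not depend on $c_0$. Taking $c_0$ small proves the lemma. Q.E.D.

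## Appendix II. Proofs of Lemma 2 and Theorem 1

*Part I. Lemma 2:* Given the earlier epochs, the variables $\chi_{ik}$ for the pairs of epoch $j$ are independent over $k$ and lie in $[-1,1]$. On $\mathcal E_j$, Lemma 1 applies in all epochs up to $j$.

Suppose first that $i\notin A_j$, so that $j\ge2$. The new terms have mean zero. To put $i$ in $A_{j+1}$, they must sum to less than $-\sqrt L/(2t_{j-1})$. By Hoeffding's inequality, this has probability at most

$$\exp\big(-L/(8t_{j-1}^2L_j)\big)\le e^{-8t_j}.$$

Now consider $i\in A_j$. The sum $Y_i^j$ is a martingale of at most $L$ steps plus the sum of the conditional means. On $\mathcal E_j\cap\{i\in A_j\}$, these means are nonnegative and total at least $5\sqrt{t_jL}$ by (4). Thus $i\in A_{j+1}$ forces the martingale below $-4\sqrt{t_jL}$. Its increments lie in intervals of length $2$, so this has probability at most $e^{-8t_j}$. Q.E.D.

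*Part II. Theorem 1:* Since $M\le N^2$, Rosenthal's moment inequality and a union bound give (3) with probability $1-O(N^{-2})$.

A Gaussian $m\times d$ matrix has norm greater than $\sqrt m+\sqrt d+x$ with probability at most $e^{-x^2/2}$. For $j\ge2$, at most $\exp(7M/t_j^5)$ sets have size at most $m_j$. So, with probability at least $1-re^{-N}$,

$$\|u_{A_1}\|^2=O(M+N),\qquad\max_{|A|\le m_j}\|u_A\|^2=O(M/t_j^5+N)\quad(2\le j\le r).$$

These quantities are at most $\sigma_1^2$ and $\sigma_j^2$ when $M\le cW/t$ with $c$ small, because $L\ge(\log N)^6$. Lemma 2 and Markov's inequality now give

$$\Pr(\mathcal E_j\setminus\mathcal E_{j+1})\le2t_{j+1}^{-2}.$$

These bounds sum to less than $0.01$. Every sample outside $A_{r+1}$ is classified correctly, which gives the stated error. If $t_{r+1}=N$, then $m_{r+1}<1$ and the error is zero.

The learner stores the finished weights and the running sums in (2). Round each summand to a multiple of $N^{-10}$, and allow magnitudes up to $N^{10}$. Each exact sum has a density bounded by $1$, because of the term $\sigma_j\xi_k$. A union bound shows that rounding or overflow changes some weight with probability $O(N^{-2})$. Hence $O(W\log N)$ bits suffice.

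For the last assertion, run $\lceil\log N\rceil$ copies in parallel, with disjoint sets of gate vectors. They are independent given the $u_i$ and the labels. Each copy counts $|A_j|$ during epoch $j$, and the learner outputs a copy for which $\mathcal E_r$ holds. The failure probability is at most $0.01^{\log N}+O(N^{-2}\log N)\le1/N$. Q.E.D.

## Appendix III. Proof of Lemma 3

*Part I. The Partition:* Treat each part separately, and let $D^*$ denote what remains of it. Perform rounds $h'=h,h+1,\dots$. In each round, visit the rational subspaces $U\supseteq R$ in order of decreasing dimension, using a fixed enumeration within each dimension. At $U$, remove

$$D'=\{X\in D^*:d_U(D^*;X)\ge e^{\kappa\dim U-h'}\},$$

and form the triple $(D',U,h')$. The process is countable and well ordered, so all the sets are Borel.

The function $d_U$ is constant on each fiber of $X\mapsto XP_U$. Thus $D'$ contains either all or none of the points of $D^*$ in each fiber. This gives the first condition of Definition 4. It also shows that $d_U(D^*;\cdot)$ is everywhere below the threshold after the removal. Larger subspaces were visited earlier in the same round, and $D^*$ only shrinks. This gives the second condition.

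After round $h+k$, every $R$-fiber meeting $D$ satisfies

$$d_R(D^*;X)\le e^{\kappa\dim R-h-k}\le e^{-k}d_R(D;X).$$

Integrating and summing over the parts gives $\Pr(h'>h+k\mid D)\le2^Se^{-k}$. So almost every point is removed, and the mean of $h'-h$ is at most $S+2$.

*Part II. The Inequalities:* Let $\tilde X=XP_R+\Xi(I-P_R)$, without conditioning. For rational $U\supseteq R$, the law of $X'P_U$ has density $d_U/d_R$ relative to that of $\tilde XP_U$. Hence, for $f\ge0$,

$$Ef(X'P_U)\le e^{\kappa(\dim U-\dim R)}Ef(\tilde XP_U).\tag{16}$$

Every real subspace containing $R$ is a limit of rational ones that contain $R$ and have the same dimension. So (16) holds for all $U\supseteq R$ and bounded continuous $f\ge0$, and therefore for all Borel $f\ge0$.

Apply (16) to the sum of $R$ and the given subspace. The factor is at most $e^{\eta n}$, and the rows of $\tilde X$ are independent. The inequality $a^{-\varphi}\le1+\varphi/a$ gives (6). Hoeffding's lemma gives

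$$E\exp\Big(\pm\sqrt\eta\sum_i(\varphi_i(x_i')-\bar\varphi_i)\Big)\le e^{9\eta n/8}.$$

Summing over $\mathcal H$ and both signs, and using Jensen's inequality, gives (7). Q.E.D.

## Appendix IV. Proof of Lemma 4

*Part I. Statement (a):* We use the formula of Boué and Dupuis [2]. For a Brownian motion $(Z_t)$ in $R^K$ and a bounded Borel function $f$,

$$-\ln Ee^{-f(Z_1)}=\inf_vE\Big[f\Big(Z_1+\int_0^1v\,dt\Big)+\frac12\int_0^1|v|^2dt\Big].\tag{17}$$

The infimum is over progressively measurable drifts. Eldan and Lee [7] earlier used adapted drifts to study densities whose logarithm is semiconvex.

We first prove that

$$\Pr\big(p(z)\ge a,\ p(z')\le a^{250}\big)\le2a^3.\tag{18}$$

By Markov's inequality, $E[p(z)\mid u]\le a^{-3}$ except with probability $a^3$. Fix such a $u$. Put $\Lambda=\ln(1/a)\ge1$ and $H(\zeta)=\ln p(u+\Sigma^{1/2}\zeta)$.

The function $\ln p(z)+\frac12z^T\Sigma^{-1}z$ is the sum of the logarithm of a Laplace transform and a convex quadratic. Thus $H(\zeta)+|\zeta|^2/2$ is convex, and

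$$2H(\zeta_1)\le H(\zeta_2)+H(2\zeta_1-\zeta_2)+|\zeta_1-\zeta_2|^2.\tag{19}$$

Suppose that both $D_1=\{H\ge-\Lambda\}$ and $D_2=\{H\le-250\Lambda\}$ have standard Gaussian measure greater than $a^3$. Apply (17) with $f=32\Lambda\mathbf 1_{D_l^c}$ for $l=1,2$. This gives drifts $v_l$, on the same Brownian space, whose endpoints $\zeta_l=Z_1+\int v_l$ satisfy

$$\Pr(\zeta_l\notin D_l)\le1/8,\qquad E\int|v_l|^2\le6\Lambda.$$

Hence $|\zeta_1-\zeta_2|^2\le96\Lambda$ with probability at least $3/4$.

The drift $2v_1-v_2$ has expected energy $E\int|2v_1-v_2|^2\le54\Lambda$. The set $D_3=\{H>135\Lambda\}$ has Gaussian measure at most $e^{-132\Lambda}$. Applying (17) with $f=-132\Lambda\mathbf 1_{D_3}$ gives

$$\Pr(2\zeta_1-\zeta_2\in D_3)\le\frac{27\Lambda+\ln2}{132\Lambda}\le\frac14.$$

With positive probability none of the four exceptional events occurs. Then (19) reads $-2\Lambda\le(-250+135+96)\Lambda$, which is false. So one of $D_1,D_2$ has measure at most $a^3$, and (18) follows.

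Finally, $P(p<a)\le a$ and $\nu(B\cap\{p>a^{250}\})\le a^{-250}P(B)$. Therefore

$$P(\mathcal T_\Sigma\mathbf 1_B>a,\ p\le1/a)\le a+a^{-2}\Pr(p(z)\ge a,\ z'\in B)\le3a+a^{-252}P(B).$$

*Part II. Statement (b):* Take a centered Gaussian sequence $u_0,\dots,u_k,z$ with independent increments, in which $u_l$ has covariance $Q-\Sigma_l$ and $z$ has covariance $Q$. The martingale $f_l=\Pr(z\in B\mid u_l)$ lies in $[0,1]$, so $\sum_lE(f_l-f_{l-1})^2\le1$. Now $\mathcal T_{\Sigma_l}\mathbf 1_B(z)=E[f_l\mid z]$, and conditional expectation contracts $L^2$.

*Part III. Statement (c):* This is the Neyman–Pearson argument used in randomized smoothing [3]. Choose coordinates in which $Q=I$ and $\Sigma$ is diagonal. Given $z$, the vector $z'$ has law $\mathcal N((I-\Sigma)z,\,2\Sigma-\Sigma^2)$. For two points $z_1,z_2$, the Mahalanobis distance between these means is at most $\Delta=|\Sigma^{-1/2}(z_1-z_2)|$. The Neyman–Pearson lemma gives

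$$\mathcal T_\Sigma\mathbf 1_B(z_1)\le\Phi\big(\Phi^{-1}(\mathcal T_\Sigma\mathbf 1_B(z_2))+\Delta\big).$$

Exchanging $z_1$ and $z_2$ completes the proof. Q.E.D.

## Appendix V. Proof of Lemma 5

All implied constants in this appendix are absolute.

*Part I. Two Estimates and the Bound on $\delta_r$:* Let $\varphi_{\omega,i}:R^N\to[0,1]$ be a deterministic family of functions with Gaussian means at most $a<1$. Since $X^j$ is standard Gaussian,

$$E\max_{\omega\in\Omega}a^{-\sum_i\varphi_{\omega,i}(x_i^j)}\le|\Omega|2^{nT}.$$

Jensen's inequality and (12) give, for the actual $\omega$ and the random index $i$,

$$E\varphi_{\omega,i}(x_i^j)\le3\beta/\ln(1/a).\tag{20}$$

In particular, (20) bounds the probability that $z_j$ falls in a set that is determined by $(\omega,i)$ and has $\nu$-measure at most $a$.

Next let $R$ be the subspace of block $m$ after its $j$th reading. With $\xi'$ a fresh standard Gaussian, put

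$$\tilde z_j=w(P_Rx_i+(I-P_R)\xi')+\lambda\xi.$$

Condition on $X$ and apply (7) to one tuple in each block. For any Borel sets $D_{\omega,i}\subseteq R^K$, this gives

$$|\Pr(z_j\in D_{\omega,i})-\Pr(\tilde z_j\in D_{\omega,i})|\le3\sqrt\eta.\tag{21}$$

Given $\mathcal G_{rT}$, the network is fixed, and $X_m$ and $X_m^r$ have the same fiber law. By (7), its error rates on them differ by at most $6\sqrt\eta$ in expected absolute value. Hence

$$\Pr(J=1,\ F(wx_i^r)\ne y_i)\le e_r/2+6\sqrt\eta.$$

By (5) and (20) with $a=N^2\lambda$, adding $\lambda\xi$ changes the output with probability $O(\beta/\Gamma^2)=O(\beta\sqrt\eta)$. This proves the bound on $\delta_r$.

For the rest of the proof fix $j\ge1$. Write $a=a_j$, $\rho=\rho_j$, $g=g_{j,m}$, and $\tau=(j-1)T+m$. Let $s\le\tau-1$ be as in (13), and let $B=\{F_{j,m}\ne y_i\}$.

*Part II. Robust Correctness After the Reading:* Given $X$ and $i$, the vector $\tilde z_j$ is Gaussian. Its covariance dominates $\hat\Sigma_\tau$, by (11) and $R\subseteq V_\tau$. Its law given $(\omega,i)$ is therefore a convolution with $\mathcal N(0,\hat\Sigma_\tau)$. Let $p$ be its density relative to $\nu$.

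Apply Lemma 4(a), average over the values of $(\omega,i)$ with $J=1$, and use (21) on both sides. This gives

$$\Pr\big(J=1,\ \mathcal T_\tau\mathbf 1_B(z_j)>a,\ p(z_j)\le1/a\big)\le3a+3\sqrt\eta+a^{-252}(\delta_j+3\sqrt\eta).$$

Since $\nu(p>1/a)\le a$, (20) bounds $\Pr(p(z_j)>1/a)$ by $3\beta/\ln(1/a)$.

We now replace $\tau$ by $s$. Fix $\theta$ and a level-$j$ group. Its blocks share one decoder, so $B$ is a fixed set or its complement. Call one of its $a^{-4}$ subgroups *bad* if some block in it satisfies

$$\|\mathcal T_\tau\mathbf 1_B-\mathcal T_s\mathbf 1_B\|_{L^2(\nu)}^2>a^3.$$

The intervals $(s,\tau]$ from different subgroups are disjoint. By Lemma 4(b), at most $a^{-3}$ subgroups are bad. So $m$ lies in a bad subgroup with probability at most $a$.

In every other subgroup, the set $\{|\mathcal T_\tau\mathbf 1_B-\mathcal T_s\mathbf 1_B|>a\}$ has $\nu$-measure at most $a$, and (20) applies to it. By (13), $\mathcal T_s\mathbf 1_B(z)\le2a$ implies $y_ig(z)=1$. Combining these bounds,

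$$\Pr(J=1,\ y_ig(z_j)\ne1)=O\Big(\frac\beta{\ln(1/a)}+a^{-252}(\delta_j+\sqrt\eta)\Big).\tag{22}$$

*Part III. The Information Spent on a Block:* Put $V=V_{\tau-1}$ and, with $\zeta$ standard Gaussian,

$$\bar g(x)=Eg(wP_Vx+\Sigma_{\tau-1}^{1/2}\zeta),\qquad\varphi(x)=\Pr\nolimits_\xi\big(|g(wx+\lambda\xi)-\bar g(x)|>1/4\big).$$

By (11), $\Sigma_{\tau-1}\preceq2\hat\Sigma_s$. Lemma 4(c) shows that the integrand defining $\bar g$ is $(\sqrt2/\rho)$-Lipschitz in $\zeta$. For standard Gaussian $x$ and any given value of $P_Vx$, Gaussian concentration bounds the mean of $\varphi(x)$ by

$$2e^{-\rho^2/64}\le a^{1/100}.$$

The last inequality holds because $\alpha_0$ is large, so that $a$ is small and $\rho^2\ge\ln(1/a)$.

Fix the block $m$, condition on $\mathcal G_{\tau-1}$, and consider any possible value of $\omega$. The corresponding function $\varphi$ depends only on $(wx,wP_Vx)$. The current subspace of the block is contained in $V$. Thus (6) gives, for $X'$ with the current fiber law,

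$$E\exp\Big(\frac{\ln(1/a)}{100}\sum_i\varphi(x_i')\Big)\le e^n.$$

Both $X_m^{j-1}$ and $X_m^j$ have this law given $\mathcal G_{\tau-1}$. For $X_m^j$, this follows from the tower property. The Donsker–Varadhan inequality now gives

$$\frac{\ln(1/a)}{100}\,E\sum_{i\text{ in block }m}\varphi(x_i^j)\le n+\mathsf I(\omega;X_m^j\mid\mathcal G_{\tau-1}),$$

where $\mathsf I$ is mutual information in nats.

Given $\mathcal G_\tau$, the replica $X_m^j$ is independent of $\omega$. The information term is therefore at most the entropy decrease $\mathsf H(\omega\mid\mathcal G_{\tau-1})-\mathsf H(\omega\mid\mathcal G_\tau)$. These decreases sum over $m$ to at most $\ln|\Omega|$. For $X_m^{j-1}$, the information term is zero. By (12), with $i$ again uniform,

$$\Pr\big(|g(z_l)-\bar g(x_i^l)|>1/4\big)\le\frac{300\beta}{\ln(1/a)},\qquad l=j-1,\ j.\tag{23}$$

*Part IV. The Directions Already Revealed:* Let $\chi:R\to[0,1]$ equal $1$ up to $1/2$, equal $0$ from $3/4$ on, and be linear in between. For a fixed block $m$, put

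$$Z_l=\frac1n\sum_{i\text{ in block }m}\chi\big(y_i\bar g(x_i^l)\big),\qquad l=j-1,\ j.$$

We claim that

$$E|Z_j-Z_{j-1}|=O(\sqrt\eta).\tag{24}$$

Condition on $\mathcal G_{\tau-1}$, which fixes $V$. The function $\bar g$ is determined by $\theta$ and by the matrices $wP_V$ and $\Sigma_{\tau-1}^{1/2}$. These matrices have Frobenius norm at most $N^3$, and together they range over a space of dimension at most $K\dim V+K^2$. Replace them by points of a net of mesh $\lambda\eta/N$.

The function $g$ is $(2/\lambda)$-Lipschitz in the Euclidean norm, by (11) and Lemma 4(c). So the replacement changes $\bar g(x)$ by at most $2\eta(|x|+\sqrt K)/N$. Its effect on (24) is $O(\eta)$.

The resulting family $\mathcal H$ of tuples $(\chi(y_i\bar g(\cdot)))_i$ is determined by $\mathcal G_{\tau-1}$. Each tuple depends on a projection of dimension at most $K$. By (10) and (12),

$$E\ln(2|\mathcal H|)\le\ln|\Theta|+O\big(\Gamma^2(K\,E\dim V+K^2)\big)=O(\eta n).$$

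Apply (7) to $X_m^j$ and to $X_m^{j-1}$. They have the same conditional law and the same centering terms, so (24) follows.

*Part V. Completion:* If $F_{j-1,m}(z_{j-1})\ne y_i$, then $y_ig(z_{j-1})\le0$. Outside the event in (23), this implies $\chi(y_i\bar g(x_i^{j-1}))=1$. Likewise, outside that event, $y_ig(z_j)=1$ implies $\chi(y_i\bar g(x_i^j))=0$. Multiplying by $J$, averaging, and using (24), we obtain

$$\delta_{j-1}\le\Pr(J=1,\ y_ig(z_j)\ne1)+\frac{600\beta}{\ln(1/a)}+O(\sqrt\eta).$$

Together with (22), this is (14). Q.E.D.

## References

[1] E. B. Baum, "On the capabilities of multilayer perceptrons," *J. Complexity*, vol. 4, 1988.

[2] M. Boué and P. Dupuis, "A variational representation for certain functionals of Brownian motion," *Ann. Probab.*, vol. 26, 1998.

[3] J. Cohen, E. Rosenfeld, and J. Z. Kolter, "Certified adversarial robustness via randomized smoothing," in *Proc. ICML*, 2019.

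[4] T. M. Cover, "Capacity problems for linear machines," in *Pattern Recognition*. Washington, DC: Thompson, 1968.

[5] Y. Dagan, G. Kur, and O. Shamir, "Space lower bounds for linear prediction in the streaming model," in *Proc. COLT*, 2019.

[6] A. Daniely, "Memorizing Gaussians with no over-parameterization via gradient descent on neural networks," arXiv:2003.12895, 2020.

[7] R. Eldan and J. R. Lee, "Regularization under diffusion and anticoncentration of the information content," *Duke Math. J.*, vol. 167, 2018.

[8] M. Göös, T. Pitassi, and T. Watson, "Query-to-communication lifting for BPP," in *Proc. FOCS*, 2017.

[9] C. Ji and D. Psaltis, "Capacity of two-layer feedforward neural networks with binary weights," *IEEE Trans. Inform. Theory*, vol. 44, 1998.

[10] J. H. Kim and J. R. Roche, "Covering cubes by random half cubes, with applications to binary neural networks," *J. Comput. Syst. Sci.*, vol. 56, 1998.

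[11] W. Kuszmaul, A. Putterman, T. Xu, H. Zhou, and R. Zhou, "Tight bounds and phase transitions for incremental and dynamic retrieval," arXiv:2410.10002, 2024.

[12] X. Lyu, A. Tal, H. Wu, and J. Yang, "Tight time-space lower bounds for constant-pass learning," arXiv:2310.08070, 2023.

[13] P. Murer and H.-A. Loeliger, "Online memorization of random firing sequences by a recurrent neural network," arXiv:2001.02920, 2020.

[14] R. Raz, "Fast learning requires good memory: A time-space lower bound for parity learning," in *Proc. FOCS*, 2016.

[15] M. Sağlam and G. Tardos, "On the communication complexity of sparse set disjointness and exists-equal problems," in *Proc. FOCS*, 2013.

[16] V. Sharan, A. Sidford, and G. Valiant, "Memory-sample tradeoffs for linear regression with small error," in *Proc. STOC*, 2019.
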